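# On the limits of monotone, oblivious, and pairwise independent contention resolution for knapsack and $k$-column sparse packing

Claude

*Autonomous unpublished manuscript*

## Abstract

A contention resolution scheme turns a random set that is feasible on average into a feasible set. We study how far Sergeev's schemes for packing problems can be improved. For the natural LP relaxation of $k$-column sparse packing, we raise the balancedness from $\frac1{4k+o(k)}$ to $\frac1{2k+1}$. Our scheme is monotone, never reads the fractional point, and needs only pairwise independent sampling.

We then give three families of examples.

- Under pairwise independence, $\frac1{2k+1}$ is exactly optimal for every $k\ne2$.
- Under independent sampling at scale $b\le\frac1k$, the best monotone balancedness lies between $(1-b)^k$ and $(1-b)^{k-1}$. At $b=\frac1k$ it therefore tends to $\frac1e$, although non-monotone schemes exceed $\frac12$ on our examples.
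- For the fractional knapsack polytope, the best balancedness of a scheme that does not read the fractional point is exactly $\frac13$. It is exactly $\frac12$ when all sizes are at most $\frac12$.

## 1 Introduction

### 1.1 Contention resolution schemes and their restrictions

Chekuri, Vondrák, and Zenklusen [4] introduced contention resolution as a way to round fractional solutions in submodular maximization. Let $\mathcal F\subseteq2^{[n]}$ be a down-closed family of feasible sets, and let $P\subseteq[0,1]^n$ be a relaxation of it.

**Definition 1.1** (CRS, [4]). A contention resolution scheme (CRS) receives $x\in bP$ and $A\subseteq\operatorname{supp}(x)$, and returns a random feasible subset of $A$. Let $y_j(A)$ be the probability that this subset contains $j$. The scheme is *$(b,c)$-balanced* if
$$\mathbb E[y_j(R)\mid j\in R]\ge c\qquad\forall x\in bP,\ j\in\operatorname{supp}(x),$$
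where $R$ contains each item $j$ independently with probability $x_j$. For $b=1$, we say *$c$-balanced*.

We consider three further requirements.

**Definition 1.2.** A CRS is

- *monotone* if $y_j(A)\ge y_j(A')$ whenever $j\in A\subseteq A'$;
- *oblivious* if its output distribution on a set $A$ does not depend on $x$;
- *$(b,c)$-balanced under pairwise independence* if the inequality above holds for every pairwise independent $R$ with marginals $x\in bP$. Here a non-oblivious scheme may know the distribution of $R$.

Monotonicity is what allows a CRS to be used with submodular objectives [4]. Oblivious schemes were studied for matroids in [6, 7], and pairwise independent sampling for matroids in [5, 10].

### 1.2 Hypergraph matching problem

For a hypergraph with hyperedges of size at most $k$, the fractional matching polytope consists of all $x\ge0$ with $\sum_{e\ni v}x_e\le1$ for every vertex $v$. We allow parallel hyperedges.

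Sergeev [17] gives a monotone $\left(b,\frac{1-e^{-bk}}{bk}\right)$-balanced CRS for this polytope, extending work of Bruggmann and Zenklusen [3] on graphs. The latter also determine the best monotone scheme for bipartite matchings, and Nuti and Vondrák [15] show that a non-monotone scheme does better.

### 1.3 Knapsack problem

For sizes $a\in[0,1]^n$, the fractional knapsack polytope is $\{x\in[0,1]^n:\sum_ja_jx_j\le1\}$. A monotone $(b,1-2b)$-balanced CRS appears in [4].

Sergeev [17] obtains monotone schemes with balancedness $\frac14$ in general and $\frac49$ for sizes at most $\frac12$. Both are oblivious. Their analysis uses only the expected total size of the other sampled items, so it remains valid under pairwise independence. This observation motivates Definition 1.2. By also using $x$, he reaches $0.279$ in general, and he conjectures that unrestricted schemes can reach $\frac{1-e^{-2}}2\approx0.432$.

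The schemes of [12] and [14] achieve $\frac1{3+e^{-2}}$ and $\frac13$, respectively. They use $x$, assume full independence, and to our knowledge are not known to be monotone. For the smaller *integral* knapsack polytope, Goemans and Pan [8] prove that the optimal guarantee is $\left(b,\frac1{1+b}\right)$.

### 1.4 $k$-column sparse packing problem

A $k$-column sparse packing integer program ($k$-CS-PIP) is given by a matrix $a\in[0,1]^{m\times n}$ with at most $k$ non-zero entries per column. A set $S$ is feasible if $\sum_{j\in S}a_{ij}\le1$ for all $i$. The natural LP relaxation is
$$P(a):=\Big\{x\in[0,1]^n:\sum_ja_{ij}x_j\le1\ \ \forall i\in[m]\Big\}.$$
The strengthened relaxation of Bansal et al. [1] adds the constraints $\sum_{j:\,a_{ij}>1/2}x_j\le1$.

For the strengthened relaxation, [1] gives a monotone $\left(\frac1k,\frac1e-o(1)\right)$-balanced scheme, and Brubach et al. [2] give a $\frac1{2k+o(k)}$-balanced one. For the natural relaxation, [4] gives a monotone $(b,1-2kb)$-balanced scheme. Sergeev [17] obtains balancedness $\frac1{4k+o(k)}$ there, with a scheme that he believes is not monotone.

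An example from [1] with $2k-1$ pairwise conflicting items shows that no scheme for either relaxation is better than $\frac1{2k-1}$-balanced. At scale $b=\frac1k$, it gives the upper bound $\frac{1-e^{-2}}2+o(1)$. Parekh [16] bounds the integrality gap of the natural relaxation by $3$ for $k=2$, and by $2k$ for hypergraph demand matching.

### 1.5 Our results

Let $T$ be the piecewise linear function with $T(d)=\frac1{d+1}$ at the non-negative integers. It is convex and decreasing, and for $D>0$,
$$T(D)=\frac{2q-D}{q(q+1)},\qquad q=\lceil D\rceil. \tag{1}$$
This is the function in Turán's bound on the independence ratio of a graph of average degree $D$.

In Section 2, we give a polynomial-time, monotone, oblivious CRS for the natural relaxation of $k$-CS-PIP. It is $(b,T(2kb))$-balanced under pairwise independence for all $k\ge1$ and $b\in(0,1]$ (Theorem 2.1). At $b=1$, its balancedness is $\frac1{2k+1}$. This also removes the $o(k)$ loss of [2], up to an additive $1$, without using the strengthened relaxation.

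Section 3 shows that $T(2kb)$ is exactly optimal under pairwise independence, provided that $k\ne2$ or $b\le\frac12$ (Theorem 3.1). The bound applies to all schemes, including non-monotone ones that know the distribution. The same examples show that the optimum for hypergraph matching under pairwise independence is $T(kb)$, for all $k$ and $b\in(0,1]$ (Corollary 3.1).

Section 4 returns to independent sampling and bounds the balancedness of every monotone scheme (Theorem 4.1). For $b\le\frac1k$, the bound is $(1-b)^{k-1}$, which we match up to a factor $1-b$. It holds for the strengthened relaxation too. Hence the constant $\frac1e$ of [1] is optimal among monotone schemes at scale $\frac1k$.

In Section 5, we improve Sergeev's knapsack constants $\frac14$ and $\frac49$ to $\frac13$ and $\frac12$. Both new values are optimal among oblivious schemes, even under independent sampling (Theorem 5.1).

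### 1.6 Notation

- We write $[n]:=\{1,\dots,n\}$ and $z^+:=\max\{z,0\}$.
- For a single knapsack, $a(S):=\sum_{j\in S}a_j$.
- We write $B(s;n,p):=\Pr[\mathrm{Binom}(n,p)\le s]$.

## 2 Contention resolution schemes for the natural LP relaxation of $k$-CS-PIP

In this section, we give the schemes whose optimality we examine later. As in [2, 17], we split the sample into feasible classes and return one of them. We choose the class non-uniformly, and we do not classify items by size.

For distinct items $j,j'$ and a set $R\ni j$, define
$$\ell_{jj'}:=\sum_{i:\,a_{ij}>0}a_{ij'},\qquad w_{jj'}:=\ell_{jj'}+\ell_{j'j},\qquad L_j(R):=\sum_{j'\in R\setminus\{j\}}\ell_{jj'}.$$
Thus $L_j(R)$ is the total load that the other items place on the constraints of $j$. For a linear order $\prec$ on $R$, let
$$d^\prec_j:=\sum_{j'\prec j}w_{jj'}.$$

**Theorem 2.1.** *For every integer $q\ge1$, the natural relaxation of $k$-CS-PIP has a polynomial-time, monotone, oblivious CRS with*
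$$y_j(R)=\frac{(q-L_j(R))^+}{\binom{q+1}2}\qquad\forall j\in R. \tag{2}$$
*For $b\in(0,1]$ and $q=\lceil2kb\rceil$, it is $(b,T(2kb))$-balanced under pairwise independence.*

*Proof.* We use the following algorithm.

> **Algorithm 1.**
> **Input:** a matrix $a$, an integer $q\ge1$, and a set $R$.
> **Output:** a feasible subset of $R$.
>
> 1. Draw an order $\prec$ on $R$ from the distribution in Lemma 2.2.
> 2. Start with empty classes $S_0,S_1,\dots$. In the order $\prec$, add each item $j$ to the first class that remains feasible with it. Let $z_j$ be the index of that class.
> 3. Independently draw $Z\in\{0,\dots,q-1\}$ with $\Pr[Z=z]=(q-z)/\binom{q+1}2$.
> 4. Let $y'_j:=\Pr[j\in S_Z]$, over steps 1–3. Return each $j\in S_Z$ with probability $y_j(R)/y'_j$, where $y_j(R)$ is given by (2).

First, we check correctness. Lemmas 2.1 and 2.2 below give $\mathbb E[z_j]\le L_j(R)$. By Jensen's inequality,
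$$y'_j=\frac{\mathbb E[(q-z_j)^+]}{\binom{q+1}2}\ge y_j(R).$$
Hence step 4 is well defined and produces the marginals (2). The output is feasible because it lies within one class. Lemma 2.2 lists the possible orders explicitly, so $y'_j$ can be computed in polynomial time.

Next, the algorithm does not use $x$. It is monotone because $L_j(R)$ is non-decreasing in $R$.

Finally, if $R$ is pairwise independent with marginals $x\in bP(a)$, then
$$\mathbb E[L_j(R)\mid j\in R]=\sum_{i:\,a_{ij}>0}\ \sum_{j'\ne j}a_{ij'}x_{j'}\le kb.$$
Therefore $\mathbb E[y_j(R)\mid j\in R]\ge(q-kb)/\binom{q+1}2$, which equals $T(2kb)$ by (1). ∎

The first lemma is a packing version of the greedy bound for chromatic sums (see [18]). Charging blocked classes to the load they carry also underlies iterative packing [16].

**Lemma 2.1.** *For every order $\prec$, step 2 gives $z_j\le d_j^\prec$.*

*Proof.* Suppose that $S$ is feasible and $S\cup\{j\}$ violates constraint $i$. Then $a_{ij}>0$. Since $a_{ij}\le1$, some $h\in S$ has $a_{ih}>0$. Thus
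$$\sum_{j'\in S}w_{jj'}\ge\sum_{j'\in S}\ell_{jj'}+\ell_{hj}\ge\sum_{j'\in S}a_{ij'}+a_{ij}>1.$$
When $j$ is processed, this applies to each of $S_0,\dots,S_{z_j-1}$. These are disjoint sets of predecessors of $j$, so summing proves the lemma. ∎

The second lemma is the standard fact that a graphical zonotope is the convex hull of the degree vectors of acyclic orientations.

**Lemma 2.2.** *In polynomial time, one can compute a distribution on at most $|R|+1$ orders such that $\mathbb E[d^\prec_j]=L_j(R)$ for all $j\in R$.*

*Proof.* Let $Q$ be the convex hull of the vectors $d^\prec$. For $c\in\mathbb R^R$, sorting the items by non-increasing $c_j$ minimizes $c^\top d^\prec$. The minimum is
$$\sum_{\{j,j'\}\subseteq R}w_{jj'}\min\{c_j,c_{j'}\}\le\sum_{\{j,j'\}\subseteq R}(c_j\ell_{jj'}+c_{j'}\ell_{j'j})=\sum_{j\in R}c_jL_j(R).$$
So no hyperplane separates $(L_j(R))_{j\in R}$ from $Q$, and this vector belongs to $Q$. Since we can optimize over $Q$ by sorting, Lemma A.1 decomposes the vector into vertices.

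To recover an order from a vertex $d$, find an item with $d_j=\sum_{j'\in R\setminus\{j\}}w_{jj'}$, put it last, and recurse. The last item of an order defining $d$ satisfies this equality. Moving any item that satisfies it to the end leaves $d$ unchanged. ∎

Under full independence, we can also combine constraints as in [4].

**Corollary 2.1.** *For every $b\in(0,1]$, the natural relaxation of $k$-CS-PIP has a monotone, oblivious, $(b,(1-b)^k)$-balanced CRS.*

*Proof.* For each row $i$ independently, run Algorithm 1 with $q=1$ on that row and the items of $R$ with $a_{ij}>0$. Return the items that survive all of their runs. The output is feasible, and
$$y_j(R)=\prod_{i:\,a_{ij}>0}\Big(1-\sum_{j'\in R\setminus\{j\}}a_{ij'}\Big)^+.$$
Each factor is non-negative and non-increasing in $R$, with conditional expectation at least $1-b$. Lemma A.2 completes the proof. ∎

## 3 Tight examples under pairwise independence

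In this section, we construct a pairwise independent sample that essentially splits into cliques of about $2kb+1$ conflicting items.

**Theorem 3.1.** *Let $k\ge1$ and $b\in(0,1]$, with $k\ne2$ or $b\le\frac12$. For every $\delta>0$, there are a $k$-CS-PIP, a non-zero point $x\in bP(a)$, and a pairwise independent set $R$ with marginals $x$ such that*
$$\mathbb E\big[\max\{|S|:S\subseteq R\text{ feasible}\}\big]\le(T(2kb)+\delta)\sum_jx_j.$$
*Consequently, for these parameters, the optimal balancedness under pairwise independence is $T(2kb)$.*

*Proof.* Put $D:=2kb$ and $q:=\lceil D\rceil$. Fix $0<\varepsilon<\frac1{2q}$ and let
$$\sigma:=\frac{(1+\varepsilon)D}{k^2}.$$
Throughout this section, asymptotic notation refers to $m\to\infty$ with $k,b,\varepsilon$ fixed.

The items are the pairs $(E,t)$, where $E$ is a $k$-subset of $[m]$ and $t\in[m]$ is a label. There are $n=m\binom mk$ items. Item $(E,t)$ has size $\frac1{2(1-\varepsilon)}\in(\frac12,1)$ in the constraints $i\in E$, and size $0$ elsewhere. A set of items is therefore feasible exactly when their sets $E$ are pairwise disjoint. Set
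$$x_j:=(1-\varepsilon)\frac{2bm}{kn}=\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\sigma m}n.$$
Each constraint involves $kn/m$ items, so its load is $b$. Also $x_j\to0$, so $x\in bP(a)$ for large $m$.

Take the random set $R_0$ from Lemma 3.1 below, and enlarge it to a pairwise independent set $R_1$ using Lemma 3.2. The two lemmas give
$$\mathbb E|R_1\setminus R_0|\le(\varepsilon D+o(1))\sigma m.$$
For large $m$, we have $\Pr[j\in R_1]\ge\Pr[j\in R_0]\ge x_j$. Form $R$ by keeping each $j\in R_1$ independently with probability $x_j/\Pr[j\in R_1]$. Then $R$ is pairwise independent and has marginals $x$.

A feasible subset of $R$ has at most $T(D)\sigma m+|R_1\setminus R_0|$ items. Hence the ratio of the expected optimum to $\sum_jx_j$ is at most
$$\frac{1+\varepsilon}{1-\varepsilon}\big(T(D)+\varepsilon D\big)+o(1).$$
This is below $T(D)+\delta$ for small $\varepsilon$ and large $m$.

A scheme with balancedness $c$ returns at least $c\sum_jx_j$ items in expectation, so $c\le T(D)$. Theorem 2.1 attains this value. ∎

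**Lemma 3.1** (Construction step 1). *For large $m$, the instance above has a random set $R_0$ with the following properties.*

1. *All items have the same marginal $p=(1+o(1))\sigma m/n$.*
2. *The covariances $c_{jj'}$ of the indicators of distinct items are non-positive, and $\sum_{j'\ne j}|c_{jj'}|=(\varepsilon D+o(1))p$ for every $j$.*
3. *Every feasible subset of $R_0$ has at most $T(D)\sigma m$ items.*

*Proof.* We have $q\le2k$, and $q\le2$ if $k=2$. By Lemma B.2, there are $q+1$ items that together use at most $k^2$ constraints, such that any two share exactly one constraint. Call a copy of this configuration, or of $q$ of its items, a *cluster*.

Write $D=q-1+\theta$ with $\theta\in(0,1]$, and put
$$g_1:=\Big\lfloor\frac{(1-\theta)\sigma m}q\Big\rfloor,\qquad g_2:=\Big\lfloor\frac{\theta\sigma m}{q+1}\Big\rfloor.$$
Then $g_1+g_2\le T(D)\sigma m$. By (1), we have $D\,T(D)\le\frac q{q+1}$, so
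$$k^2(g_1+g_2)\le(1+\varepsilon)D\,T(D)\,m\le m.$$
We can therefore place $g_1$ clusters of $q$ items and $g_2$ clusters of $q+1$ items on pairwise disjoint sets of constraints. Let $A$ be their union. It has $s=\sigma m+O(1)$ items. The number of ordered pairs of distinct items in a common cluster is
$$u=q(q-1)g_1+(q+1)qg_2=D\sigma m+O(1).$$

The *type* of a pair of distinct items is the number of constraints they share. Let $\rho_tn^2$ be the number of ordered pairs of type $t$ in the whole instance. Then
$$\rho_0=\frac{\binom{m-k}k}{\binom mk}=1-\frac{k^2}m+O(m^{-2}),\qquad\rho_1=\frac{k\binom{m-k}{k-1}}{\binom mk}-\frac{\mathbf 1[k=1]}n=\frac{k^2}m+O(m^{-2}).$$
The other types account for $O(m^{-2})n^2$ pairs. Define
$$\kappa:=\frac{s^2-s-u}{\rho_0s^2}=1-\frac{1+D-\sigma k^2}{\sigma m}+O(m^{-2})=1-\frac{1-\varepsilon D}{\sigma m}+O(m^{-2}).$$
Since $\varepsilon D<1$, we have $\kappa\in(0,1)$ for large $m$, and $\kappa\to1$.

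With probability $1-\kappa$, let $R_0$ be empty. Otherwise, obtain $R_0$ from $A$ by permuting the constraints uniformly at random and then, independently for each $k$-set, permuting its labels uniformly at random. These symmetries act transitively on the items and on the ordered pairs of each type.

Property 1 holds with $p=\kappa s/n$. Property 3 holds because a feasible set contains at most one item per cluster. For property 2, transitivity gives
$$\frac{\Pr[j,j'\in R_0]}{p^2}=\begin{cases}\dfrac{s^2-s-u}{\kappa\rho_0s^2}=1&\text{for type }0,\\[2mm]\dfrac u{\kappa\rho_1s^2}=\dfrac1{1+\varepsilon}+o(1)&\text{for type }1,\\[2mm]0&\text{otherwise.}\end{cases}$$
Thus all covariances are non-positive for large $m$, and
$$\sum_{j'\ne j}|c_{jj'}|=p^2n\cdot\frac{k^2}m\Big(\frac\varepsilon{1+\varepsilon}+o(1)\Big)=(\varepsilon D+o(1))p.\qquad∎$$

**Lemma 3.2** (Construction step 2). *Let $R_0$ be a random set with all marginals equal to $p<\frac12$ and all covariances $c_{jj'}\le0$. There is a pairwise independent set $R_1\supseteq R_0$ with*
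$$\Pr[j\in R_1\setminus R_0]\le\frac1{(1-p)^2}\sum_{j'\ne j}|c_{jj'}|\qquad\forall j.$$

*Proof.* Let $\eta_{jj'}:=|c_{jj'}|/(1-p)^2$. Since $|c_{jj'}|\le p^2$, this is less than $1$. Independently for each unordered pair $\{j,j'\}$, add both items to $R_0$ with probability $\eta_{jj'}$. The stated inequality is then a union bound.

Put $\Pi_j:=\prod_{j'\ne j}(1-\eta_{jj'})$. We have $\Pr[j\notin R_1]=(1-p)\Pi_j$ and
$$\Pr[j,j'\notin R_1]=\big((1-p)^2+c_{jj'}\big)\frac{\Pi_j\Pi_{j'}}{1-\eta_{jj'}}=(1-p)^2\,\Pi_j\Pi_{j'}.$$
So $R_1$ is pairwise independent. ∎

**Corollary 3.1.** *For all $k\ge1$ and $b\in(0,1]$, the optimal balancedness at scale $b$ under pairwise independence, for fractional matchings with hyperedges of size at most $k$, is $T(kb)$. At $b=1$, it is $\frac1{k+1}$.*

*Proof.* Apply the construction with $\frac b2$ in place of $b$. Its feasible sets are the matchings of a $k$-uniform hypergraph, and each vertex has fractional degree $(1-\varepsilon)b$. This proves the upper bound.

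For the lower bound, use the usual rule: order $R$ uniformly at random, and keep each hyperedge that precedes all others meeting it. A hyperedge that meets $d$ others survives with probability $T(d)$. The conditional mean of $d$ is at most $kb$, so Jensen's inequality gives $T(kb)$. ∎

## 4 Upper bound for monotone schemes

In this section, sampling is fully independent and the scheme may use $x$. We start with the instance.

**Example 4.1.** Let $k\ge2$, $b\in(0,1]$, and $\varepsilon\in(0,\frac12)$, and let $h,\Delta$ be positive integers. The items are the $n$ words of length between $1$ and $h$ over the alphabet $[k]\times[\Delta]$. The *color* of a letter is its first coordinate. The color $\operatorname{col}(v)$ of a word $v$ is that of its last letter.

For $C\subseteq[k]\setminus\{\operatorname{col}(v)\}$, let $N_C(v)$ contain, for each color in $C$ that occurs in $v$, the longest prefix of $v$ with that color. Put
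$$N(v):=N_{[k]\setminus\{\operatorname{col}(v)\}}(v),\qquad K(v):=N(v)\cup\{v\}.$$
For each word $u$, impose the constraint
$$x_u+\frac\varepsilon n\sum_{v:\,u\in N(v)}x_v\le1.$$
The matrix is $k$-column sparse. The point $x$ with all coordinates equal to $p:=\frac b{1+\varepsilon}$ lies in $b$ times the strengthened relaxation.

A set is feasible exactly when it contains no two words $u,v$ with $u\in N(v)$. If $u,u'\in K(v)$ and $u$ is shorter than $u'$, then $u\in N(u')$. Hence a feasible set contains at most one word of $K(v)$.

**Theorem 4.1.** *Let $k\ge2$ and $b\in(0,1]$. If the strengthened relaxation of every $k$-CS-PIP has a monotone $(b,c)$-balanced CRS, then*
$$c\le M(k,b):=\max_{q\in[k]}\frac{B(q-1;k-1,b)}q.$$
*The same bound therefore holds for the natural relaxation.*

*Proof.* As in the upper bound of [3], we use symmetry and monotonicity to compare the sample with a small conflicting subset of it.

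Consider the scheme at the point $x$ of Example 4.1. Permuting the second coordinates of letters, with one permutation for each position, preserves the instance and $x$. Averaging the scheme over these symmetries preserves monotonicity and balancedness. So we may assume that the marginals $y_v(A)$ are invariant under them.

A *continuation* of $v$ is a possibly empty set of proper extensions of $v$ that is totally ordered by the prefix relation. For $U\subseteq N(v)$, define
$$f(v,U):=\min\{y_v(U\cup\{v\}\cup F):F\text{ is a continuation of }v\}.$$
By monotonicity, $f(v,U)$ is non-increasing in $U$.

Choose a length uniformly from $[h]$, and then a uniformly random word $V$ of that length. For $0\le d\le k-1$, let
$$\phi_d:=\mathbb E[f(V,N_C(V))],$$
where $C$ is a uniformly random $d$-subset of $[k]\setminus\{\operatorname{col}(V)\}$. With $\phi_k:=0$, we have $\phi_0\ge\dots\ge\phi_k$.

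Let $\eta:=hk^h(1-p)^\Delta$. Lemma 4.1, summation by parts, and Lemma 4.2 give
$$\begin{aligned}c-\eta&\le\sum_{d=0}^{k-1}\Pr[\mathrm{Binom}(k-1,p)=d]\,\phi_d=\sum_{q=1}^k(\phi_{q-1}-\phi_q)\,B(q-1;k-1,p)\\&\le M(k,p)\sum_{q=1}^kq(\phi_{q-1}-\phi_q)=M(k,p)\sum_{d=0}^{k-1}\phi_d\le M(k,p)\Big(1+\frac{k^3}h\Big).\end{aligned}$$
Now let $\Delta\to\infty$, then $h\to\infty$, and finally $\varepsilon\to0$. ∎

**Lemma 4.1** (Reduction step 1). *We have $c\le\eta+\sum_{d=0}^{k-1}\Pr[\mathrm{Binom}(k-1,p)=d]\,\phi_d$.*

*Proof.* Fix $v$. Let $\mathcal E$ be the following event: for every color sequence of length $h-|v|$, one can extend $v$ by letters of these colors so that every new prefix belongs to $R$.

For a fixed sequence, extend greedily. Each step has $\Delta$ unexamined candidates and fails with probability $(1-p)^\Delta$. A union bound shows that $\mathcal E$ fails with probability at most $\eta$. Also, $\mathcal E$ is independent of whether $v\in R$.

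Suppose that $v\in R$ and $\mathcal E$ holds. Let $U:=R\cap N(v)$, and let $F$ attain the minimum in $f(v,U)$. Choose a word $u$ of length $h$ having $v$ and all of $F$ as prefixes. Let $u'$ be the extension of $v$ with the same colors as $u$ that $\mathcal E$ provides.

Some symmetry maps $u$ to $u'$. It fixes every prefix of $v$ and maps $F$ to a subset $F'$ of $R$. By monotonicity and invariance,
$$y_v(R)\le y_v(U\cup\{v\}\cup F')=f(v,U).$$
Therefore $c\le\eta+\mathbb E[f(v,R\cap N(v))]$.

The set $R\cap N(v)$ is distributed as $N_C(v)$, where $C$ contains each of the other $k-1$ colors independently with probability $p$. Averaging over $v=V$ proves the lemma. ∎

**Lemma 4.2** (Reduction step 2). *We have $\sum_{d=0}^{k-1}\phi_d\le1+k^3/h$.*

*Proof.* Let $\omega_0,\omega_1,\dots$ be independent uniform letters, and let $\Lambda\in[h]$ be uniform and independent of them. Write $V=\omega_{\Lambda-1}\cdots\omega_1\omega_0$.

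For $0\le d\le k-1$, let $\tau_d$ be the first index such that $\omega_0,\dots,\omega_{\tau_d}$ show $k-d$ different colors. Let $C_d$ be the set of the $d$ colors not yet seen. Each new color takes at most $k$ steps in expectation, so $\mathbb E[\tau_d]\le k^2$.

When $\tau_d<\Lambda$, put $V_d:=\omega_{\Lambda-1}\cdots\omega_{\tau_d}$. These words are exactly the elements of $K(V)$. Those shorter than $V_d$ form $N_{C_d}(V_d)$, and those longer than $V_d$ form a continuation of it. Hence
$$\sum_{d=0}^{k-1}\mathbf 1[\tau_d<\Lambda]\,f(V_d,N_{C_d}(V_d))\le\sum_{u\in K(V)}y_u(K(V))\le1. \tag{3}$$

Fix $d$ and condition on $\tau_d=s$. By symmetry, $\omega_s$ is a uniform letter and $C_d$ is a uniform $d$-subset of the other colors. The letters $\omega_{s+1},\omega_{s+2},\dots$ and the length $\Lambda$ keep their distribution and are independent of $(\omega_s,C_d)$.

Let $\phi_{d,t}\in[0,1]$ be the expectation defining $\phi_d$, conditioned on the word having length $t$. Then the $d$-th term of (3) has conditional expectation
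$$\frac1h\sum_{t=1}^{h-s}\phi_{d,t}\ge\phi_d-\frac sh.$$
Taking expectations in (3) gives $\sum_d(\phi_d-k^2/h)\le1$. ∎

**Corollary 4.1.** *For $k\ge2$ and $0<b\le\frac1k$, the optimal balancedness of monotone schemes at scale $b$, for either relaxation, lies between $(1-b)^k$ and $(1-b)^{k-1}$. For $b=\lambda/k$ with fixed $\lambda\in(0,1]$, it tends to $e^{-\lambda}$ as $k\to\infty$.*

*Proof.* The lower bound is Corollary 2.1. Since $\frac{(k-1)b}{1-b}\le1$, the probabilities $\Pr[\mathrm{Binom}(k-1,b)=d]$ are non-increasing in $d$. The maximum defining $M(k,b)$ is therefore attained at $q=1$. ∎

*Remark.* The loss on Example 4.1 comes from monotonicity. Let $c:=\frac1{1+(k-1)p}$, and process the words by increasing length. Suppose that each earlier word is selected with probability exactly $cp$. The probability $r_v$ that no word of $N(v)$ is selected is then at least $1-(k-1)cp=c$, and this event is independent of $v\in R$.

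When both events occur, select $v$ with probability $c/r_v$. By induction, this scheme has balancedness $c$ at $x$. For $b=\frac1k$, we get $c>\frac12$, while the bound for monotone schemes tends to $\frac1e$.

*Remark.* The analysis of the example is tight for every $b$. Discard each $v$ with $|R\cap N(v)|\ge q$, split the rest greedily, by increasing length, into $q$ feasible classes, and return a uniformly random class. This is the threshold-and-color rule of [2, 17]. On this instance it is monotone, with balancedness at least $B(q-1;k-1,p)/q$.

## 5 Optimal oblivious schemes for the knapsack problem

In this section, we determine how far Sergeev's two oblivious schemes can be improved.

**Theorem 5.1.** *The optimal balancedness of an oblivious CRS for the fractional knapsack polytope is $\frac13$. For instances with all sizes at most $\frac12$, it is $\frac12$. Both values are attained by monotone schemes that need only pairwise independence.*

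*Proof.* Theorem 2.1 with $k=b=1$ gives a $\frac13$-balanced scheme, with $y_j(R)=\frac13(2-a(R\setminus\{j\}))^+$. Lemma 5.1 below gives the second scheme.

The upper bounds are the knapsack analogue of the bound for uniform matroids in [6]. For $r\in\{1,2\}$ and small $\varepsilon>0$, take a set $A$ of $r+2$ items of size $\frac{1+\varepsilon}{r+1}$. At most $r$ of them fit together, so any oblivious scheme has $y_j(A)\le\frac r{r+2}$ for some $j$.

Set $x_j:=\varepsilon$, and set the other coordinates to $1-2\varepsilon$. The load is at most $(1+\varepsilon)(1-\varepsilon)\le1$. Given $j\in R$, independent sampling yields $R=A$ with probability at least $1-6\varepsilon$. The balancedness is therefore at most $\frac r{r+2}+6\varepsilon$. ∎

**Lemma 5.1.** *If all sizes are at most $\frac12$, there is an oblivious CRS with*
$$y_j(R)=\tfrac16\big(5-2a(R\setminus\{j\})\big)^+.$$
*It is monotone and $\frac12$-balanced under pairwise independence.*

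*Proof.* First, we show that these marginals can be realized. Let $j^*$ be a largest item of $R$, and put $W:=a(R\setminus\{j^*\})$. Every $y_j(R)$ is at most $\mu:=\frac16(5-2W)^+$. It suffices to find a random feasible set containing each item with probability at least $\mu$, since we can then discard items at random.

Starting from singletons, merge groups of items in $R\setminus\{j^*\}$ as long as two groups have total size at most $\frac12$. Let $t$ groups remain. If $t\le1$, then $R$ is feasible. Otherwise, any two groups have total size above $\frac12$. Thus $W>\frac t4$ and
$$\mu\le\frac{(10-t)^+}{12}.$$

Among the $t$ groups and $\{j^*\}$, any two fit together. A uniformly random pair covers each item with probability $\frac2{t+1}$. This is at least $\frac{10-t}{12}$ whenever $(t-2)(t-7)\ge0$.

We may therefore assume that $3\le t\le6$ and $\mu>\frac2{t+1}$, that is, $W<\frac52-\frac6{t+1}$. There are four cases.

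1. If $t=3$, then $W<1$. With probability $\frac25$, take all three groups. Otherwise, take $j^*$ and a uniformly random group. Every item is covered with probability $\frac35\ge\frac7{12}$.
2. If $t=4$, the three smallest groups have total size at most $\frac34W<\frac{39}{40}$. So $R$ splits into two feasible sets, and a random one gives $\frac12=\frac6{12}$.
3. If $t=5$, then $W<\frac32$. Any three groups fit, since the other two have total size above $\frac12$. With probability $\frac47$, take three uniformly random groups. Otherwise, take $j^*$ and one uniformly random group. Every item is covered with probability $\frac37\ge\frac5{12}$.
4. If $t=6$, the three smallest groups have total size at most $\frac W2<1$. The other three groups and $j^*$ form two feasible pairs. A random one of these three sets gives $\frac13=\frac4{12}$.

Monotonicity is immediate from the formula. Finally, $\mathbb E[a(R\setminus\{j\})\mid j\in R]\le1$ gives balancedness at least $\frac{5-2}6=\frac12$. ∎

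## 6 Conclusion and outlook

Sections 2 and 3 determine the optimal balancedness for the natural relaxation of $k$-CS-PIP under pairwise independence, except when $k=2$ and $b>\frac12$. We leave that case open. At $b=1$, our construction would need five $2$-element sets on at most four points, pairwise meeting in exactly one point, and no such family exists. For independent sampling at $b=1$, we do not determine the exact value. Our scheme and the example of [1] place it between $\frac1{2k+1}$ and $\frac1{2k-1}$.

Section 4 determines the monotone optimum at scale $\lambda/k$, as $k\to\infty$, for $\lambda\le1$. For fixed $\lambda>1$, our bounds do not match. Our comparison with non-monotone schemes concerns Example 4.1 only.

For the knapsack problem, our examples show that a scheme can exceed $\frac13$ only if it depends on $x$ and its analysis uses more than pairwise independence. In particular, both are necessary to reach the value $\frac{1-e^{-2}}2$ conjectured in [17].

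## A Technical statements for Section 2

**Lemma A.1** ([9], Chapter 6). *Let $Q$ be a rational polytope whose vertices have polynomial encoding length, and over which linear functions can be minimized in polynomial time. Any rational point of $Q$ can be written, in polynomial time, as a convex combination of at most $\dim Q+1$ vertices.*

**Lemma A.2** (Harris's inequality [11]). *If $f_1,\dots,f_r$ are non-negative, non-increasing functions of the same finite family of independent Bernoulli variables, then $\mathbb E[\prod_if_i]\ge\prod_i\mathbb E[f_i]$.*

## B Technical statements for Section 3

**Lemma B.1** ([13], Chapter 1). *For every odd $v\ge3$, there is a family of subsets of $[v]$, called blocks, such that each pair of points lies in exactly one block, and the following holds.*

- *If $v\equiv1,3\pmod6$, all blocks have size $3$ (a Steiner triple system).*
- *If $v\equiv5\pmod6$, one block has size $5$ and all others have size $3$.*

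**Lemma B.2.** *For $k\ne2$, there is a list of $2k+1$ sets of size $k$, with a union of size at most $k^2$, such that any two entries meet in exactly one element. For $k=2$, there is such a list with three entries.*

*Proof.* For $k=2$, take the edges of a triangle. Otherwise, apply Lemma B.1 with $v=2k+1$. For $t\in[v]$, let $E_t$ be the set of blocks containing $t$. Any two of these sets share exactly one block.

If $k\equiv0,1\pmod3$, then $|E_t|=k$, and the number of blocks is $\frac{k(2k+1)}3\le k^2$. For $k=1$, the three sets coincide, and in Section 3 they receive different labels.

If $k\equiv2\pmod3$, then $k\ge5$. The five points of the large block have $|E_t|=k-1$, and all other points have $|E_t|=k$. Add one new private element to each of the five smaller sets. The union then has size
$$\frac{k(2k+1)-10}3+1+5=\frac{2k^2+k+8}3\le k^2.\qquad∎$$
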